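\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,bm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\def\d{\mathrm{d}}
\def\R{\mathbb{R}}
\def\L{\mathcal{L}}

\begin{document}
\begin{frontmatter}
\title{Sharp thresholds and undecidability for reconstructing parameter distributions in dynamical systems with squared Wasserstein-2 losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The time-decoupled squared Wasserstein-2 loss compares two ensembles of trajectories at one time point after another. Xia, Shen, Maini, Gaffney and Mogilner asked whether minimizing a loss of this type is sufficient for recovering the distribution of model parameters. We answer by finding how many time points the loss must couple. For structurally identifiable differential equations that are analytic in state and time and smooth in $\ell$ parameters, the exact number is $\ell+1$. In particular, two different smooth positive densities can give the same joint law at every choice of $\ell$ times. For concentrated distributions in nondegenerate analytic models, the exact number drops to $\lceil\ell/2\rceil$. For any fixed number of coupled times, including one, sufficiency is algorithmically undecidable, even for polynomial systems in which every trajectory determines its parameter.
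\end{abstract}

\begin{highlights}
\item Coupling $\ell+1$ time points identifies the distribution of $\ell$ parameters, and coupling $\ell$ time points can fail. Locally, the sharp number is $\lceil\ell/2\rceil$.
\item No algorithm decides whether the time-decoupled loss identifies the parameter distribution of a polynomial system.
\end{highlights}
\end{frontmatter}

\section{Introduction}

Individuals that obey the same dynamical law often differ in its parameters. Patients clear a drug at different rates, and cells in one culture have different kinetic constants. The quantity of interest is then the distribution of the parameters over the population. Since each individual can usually be measured only a few times, one needs to know how many measurements per individual determine this distribution \cite{lavielle,zeng}.

Earlier identifiability theory falls into two groups. The first concerns a single parameter value. Structural identifiability of rational models can be decided by differential algebra \cite{ljung,hong}, and $2\ell+1$ generic measurements separate $\ell$ parameters \cite{aeyels,sontag}. See \cite{wieck} for a recent stochastic version. For a generically perturbed observable, $\ell+1$ measurements separate almost all points \cite{baranski}. The second group concerns population snapshots. Zeng et al.\ \cite{zeng} related snapshots of linear systems to tomography and found that algebraic cones obstruct uniqueness. Recent work treats snapshots under structural assumptions \cite{lagemann} and the recovery of a single stochastic differential equation from its marginals \cite{sde}. These results do not say how many measurements per individual are needed for an arbitrary distribution in a given nonlinear model. Lower bounds for individuals do not carry over, because different individuals can be measured at different times.

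Xia et al.\ \cite{xia} reconstruct parameter distributions by training a stochastic neural network on a local time-decoupled squared Wasserstein-2 ($W_2$) loss. Related generalization bounds appear in \cite{xiashen}. It is proved in \cite{xia} that a small loss is necessary for a good reconstruction. Sufficiency is posed there as an open problem, together with its relation to the condition that different parameters give different trajectories.

Here we study this problem for the ordinary differential equation (ODE)
\begin{equation}\label{ode}
\d X(t;\theta)=f(X(t;\theta),t;\theta)\,\d t,\qquad t\in[0,T],\quad X(0;\theta)=x_0,\quad\theta\sim\mu .
\end{equation}
We place the time-decoupled loss in a family $\L_1,\L_2,\dots$, where $\L_k$ compares the joint laws at all choices of $k$ times. For a scalar state, these laws form a function of $k$ times and $k$ values. Counting variables therefore suggests that about $\ell/2$ times should determine a density in $\ell$ variables. This count turns out to be right locally and wrong globally.

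Our main results are the following.
\begin{itemize}
\item The loss $\L_{\ell+1}$ determines the distribution of $\ell$ identifiable parameters, with no genericity assumption on the model. The loss $\L_\ell$ can fail for every $\ell$. The upper bound is a Fubini argument in the spirit of \cite{sontag,baranski}. The matching lower bound is our main construction.
\item Near a nondegenerate parameter of an analytic model, $\lceil\ell/2\rceil$ times suffice. Fewer times fail for every scalar model whose trajectories are polynomial in time.
\item For each fixed $k$, it is undecidable whether $\L_k$ is sufficient for a given polynomial ODE. For the loss of \cite{xia}, twelve parameters are enough to cause this.
\end{itemize}

Section~\ref{sec2} introduces the loss and gives the global threshold. Section~\ref{sec3} treats losses with fewer times. Section~\ref{sec4} contains examples, and Section~\ref{sec5} lists what remains open. The longer proofs are in the appendices.

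\section{A $k$-time squared $W_2$ loss function}\label{sec2}

In this section, we define the loss and find the number of times that guarantees sufficiency. Let $Y(t;\theta)\in\R^d$ be the observed trajectory, which is either the solution of Eq.~\eqref{ode} or a readout of it. The parameter ranges over a closed subset $\Theta$ of a Euclidean space. We always assume:
\begin{itemize}
\item[(A)] Each $Y(\cdot;\theta)$ is real analytic on $[0,T]$, and each $\partial_t^jY$, $j\ge0$, is locally Lipschitz on $[0,T]\times\Theta$.
\end{itemize}
This holds for $Y=X$ if $f$ is smooth in all variables and analytic in $(X,t)$, and the solutions exist on $[0,T]$. We call the model \emph{analytic} if $Y$ is jointly real analytic near $[0,T]\times\Theta$.

\begin{definition}
For $\bm t=(t_1,\dots,t_k)$, put $Y_{\bm t}(\theta)=(Y(t_1;\theta),\dots,Y(t_k;\theta))$. The \textbf{$k$-time squared $W_2$ loss} between probability measures $\mu,\hat\mu$ on $\Theta$ is
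\begin{equation}
\L_k(\mu,\hat\mu)=\int_{[0,T]^k}W_2^2\big((Y_{\bm t})_\#\mu,(Y_{\bm t})_\#\hat\mu\big)\,\d\bm t .
\end{equation}
Here $\#$ denotes the pushforward, and $W_2^2$ is the least mean squared Euclidean distance over all couplings.
\end{definition}

By continuity, $\L_k(\mu,\hat\mu)=0$ exactly when the two pushforwards agree for every $\bm t$. In that case the losses with fewer times vanish too.

The loss of \cite{xia} is an empirical approximation of $\L_1$, averaged over an observed initial state that is independent of $\theta$. Such an average vanishes only if the loss vanishes at every $x_0$ in the support of the initial law. Our uniqueness results therefore apply whenever their hypotheses hold at one such $x_0$, and we keep $x_0$ fixed.

\begin{definition}
A parameter $\theta$ is \textbf{identifiable} if no other point of $\Theta$ gives the same function $Y(\cdot;\theta)$. A model on a box is \textbf{structurally identifiable} if Lebesgue-almost every parameter is identifiable. The loss $\L_k$ \textbf{determines} $\mu$ if $\hat\mu=\mu$ is the only probability measure on $\Theta$ with $\L_k(\mu,\hat\mu)=0$. It is \textbf{sufficient} if it determines every $\mu$.
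\end{definition}

We begin with the upper bound. Let $\mathcal H^k$ denote $k$-dimensional Hausdorff measure.

\begin{theorem}\label{upper}
Suppose that $\mu(E)=1$ for a Borel set $E$ with $\mathcal H^k(E)=0$. If $\L_k(\mu,\hat\mu)=0$, then $\mu$ and $\hat\mu$ induce the same law on trajectories. If, in addition, $\mu$-almost every parameter is identifiable, then $\hat\mu=\mu$.

In particular, $\L_{\ell+1}$ determines every density in every structurally identifiable model with $\ell$ parameters.
\end{theorem}

We prove Theorem~\ref{upper} in \ref{appA}. Nothing is assumed about $\hat\mu$, so the dimension that matters is that of the true distribution. The next result shows that approximate minimization is also enough.

\begin{theorem}\label{holder}
Let $\Theta\subset\R^\ell$ be a compact box. Suppose that the model is analytic and every parameter is identifiable. For each $k\ge\ell+1$, there are $C,\alpha>0$ such that
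\begin{equation}
W_2(\mu,\hat\mu)\le C\,\L_k(\mu,\hat\mu)^\alpha
\end{equation}
for all probability measures $\mu,\hat\mu$ on $\Theta$.
\end{theorem}

The proof is in \ref{appB}. This is a converse to the necessity bound of \cite{xia}. For instance, let $\mu_N$ be the empirical law of the unobserved parameters of $N$ training trajectories. Then $\L_k(\mu_N,\hat\mu)$ depends only on the data and the fitted law $\hat\mu$, and
\[
W_2(\mu,\hat\mu)\le W_2(\mu,\mu_N)+C\L_k(\mu_N,\hat\mu)^\alpha .
\]

Next, we show that not even one time point can be saved. Fix $k\ge1$, and put $n=2k+2$ and $a_j=-j$ for $1\le j\le n$. For $\Delta\subset\{1,\dots,n\}$ with $|\Delta|=k+1$, let $U_\Delta$ be the uniform probability measure on the $k$-dimensional simplex $\operatorname{conv}\{e_j:j\in\Delta\}\subset\R^n$. Define
\begin{equation}\label{ghost}
\sigma=\sum_{|\Delta|=k+1}c_\Delta U_\Delta,\qquad
c_\Delta=\prod_{i\in\Delta,\ j\notin\Delta}\frac1{a_i-a_j}.
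\end{equation}
The measures $U_\Delta$ are mutually singular, so $\sigma\ne0$.

\begin{lemma}\label{identity}
For all $t_1,\dots,t_k\ge0$, the pushforward of $\sigma$ under
\[
\theta\longmapsto\Big(\sum_{j=1}^n\frac{\theta_j}{t_r-a_j}\Big)_{r=1}^k
\]
is zero. In particular, $\sigma$ has total mass zero.
\end{lemma}

\begin{proof}
For $\xi\in\R^k$, put $R_j=\sum_{r=1}^k\xi_r/(t_r-a_j)$. It is enough to show that $\int e^{\theta\cdot R}\,\d\sigma=0$ for a dense set of $\xi$. Each $R_i-R_j$ with $i\neq j$ is a nonzero linear form in $\xi$, so we may assume that the $R_j$ are distinct. The Hermite--Genocchi formula \cite{deboor} gives
\[
\int e^{\theta\cdot R}\,\d U_\Delta=k!\sum_{i\in\Delta}\frac{e^{R_i}}{\prod_{j\in\Delta\setminus\{i\}}(R_i-R_j)} .
\]
We show that the total coefficient of each $e^{R_i}$ vanishes.

Fix $i$ and let $J=\{1,\dots,n\}\setminus\{i\}$, so $|J|=2k+1$. Define polynomials $Q$ and $P$ by
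\[
Q(a)=\prod_{r=1}^k(t_r-a),\qquad \frac{P(a)}{Q(a)}=\sum_{r=1}^k\frac{\xi_r}{(t_r-a_i)(t_r-a)} .
\]
Then $\deg Q=k$, $\deg P\le k-1$, and $R_i-R_j=(a_i-a_j)P(a_j)/Q(a_j)$. Writing $\Delta=I\cup\{i\}$, we obtain
\[
\sum_{\Delta\ni i}\frac{c_\Delta}{\prod_{j\in\Delta\setminus\{i\}}(R_i-R_j)}=\frac{S}{\prod_{j\in J}(a_i-a_j)P(a_j)},
\]
where
\[
S=\sum_{I\subset J,\ |I|=k}\frac{\prod_{j\in I}Q(a_j)\prod_{m\in J\setminus I}P(a_m)}{\prod_{j\in I,\ m\in J\setminus I}(a_j-a_m)} .
\]
This is a sum of Sylvester type \cite{lascoux}. Keep $P$ and $Q$ fixed, and regard $(a_j)_{j\in J}$ as variables. The function $S$ is symmetric, and its product with the Vandermonde determinant is an antisymmetric polynomial. Hence $S$ is a polynomial.

Let one variable $a_j$ tend to infinity. In a term with $j\in I$, the numerator has degree at most $k$ in $a_j$ and the denominator has degree $k+1$. In a term with $j\notin I$, these degrees are at most $k-1$ and exactly $k$. Every term tends to zero, so $S=0$.
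\end{proof}

\begin{theorem}\label{lower}
Let $\ell\ge1$. Each of the following occurs for a scalar ODE $\dot X=f(t;\theta)$, with $Y=X$ and $f$ polynomial in $t$.
\begin{enumerate}
\item[(i)] $\Theta$ is a connected $\ell$-dimensional polyhedron, $f$ is linear in $\theta$, and every parameter is identifiable. Two mutually singular laws satisfy $\L_\ell(\mu,\hat\mu)=0$.
\item[(ii)] $\Theta=[0,1]^\ell$, $f$ is smooth, and the model is structurally identifiable. The uniform law $\mu$ and a different law $\hat\mu$ with a smooth positive density satisfy $\L_\ell(\mu,\hat\mu)=0$.
\item[(iii)] $\Theta=[0,1]^{\ell+1}$, $f$ is polynomial in $(t,\theta)$, and the model is structurally identifiable. Two different laws carried by identifiable parameters satisfy $\L_\ell(\mu,\hat\mu)=0$.
\end{enumerate}
\end{theorem}

We prove Theorem~\ref{lower} in \ref{appC}. By (ii), the number $\ell+1$ in Theorem~\ref{upper} is exact. By (i), the condition $\mathcal H^k(E)=0$ cannot be relaxed to $\mathcal H^k(E)<\infty$. By (iii), polynomial dependence on parameters in a cube saves at most one time point. The examples work for every law of the initial state, because $f$ does not depend on $X$.

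\section{Reconstruction with fewer coupled time points}\label{sec3}

In this section, we study $\L_k$ for $k\le\ell$. First, we show that varying the observation times is worth one derivative at each time, although no derivative is observed.

\begin{theorem}\label{double}
Let $\Theta\subset\R^\ell$ be compact and let the model be analytic. Suppose that there are $t_i\in(0,T)$ and $\xi_i\in\R^d$ such that
\begin{equation}\label{Gmap}
\theta\longmapsto\big(Y(t_i;\theta),\ \xi_i\cdot\partial_tY(t_i;\theta)\big)_{i=1}^k
\end{equation}
is injective on $\Theta$ and has an injective differential at every point of $\Theta$. Then $\L_k$ is sufficient.
\end{theorem}

Theorem~\ref{double} is a support theorem for an analytic Radon transform, of the kind introduced by Boman and Quinto \cite{boman} and developed in \cite{mst}. We give a direct proof in \ref{appD}. It uses a nonlinear version of Strichartz's moment recursion \cite{strichartz} in place of microlocal analysis.

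\begin{corollary}\label{local}
Let $\Theta\subset\R^\ell$ be compact and let the model be analytic. Suppose that $\theta_0$ is identifiable and that the functions $\partial_{\theta_j}Y(\cdot;\theta_0)$, $1\le j\le\ell$, are linearly independent. If $k\ge\ell/2$, there is $\epsilon>0$ such that $\L_k$ determines every law supported within distance $\epsilon$ of $\theta_0$.
\end{corollary}

\begin{proof}
We choose the pairs $(t_i,\xi_i)$ one at a time. Let $V$ be the kernel of the differential of \eqref{Gmap} at $\theta_0$ for the pairs chosen so far. If $\dim V=1$, one more time makes $V$ trivial. If $\dim V\ge2$, take independent $v_1,v_2\in V$ and put $w_j(t)=D_\theta Y(t;\theta_0)v_j$.

If $w_1(t)$ and $w_2(t)$ are independent for some $t\in(0,T)$, choose this $t$. Otherwise, $w_2=c(t)w_1$ on an interval where $w_1\ne0$. The function $c$ is not constant, since $w_1,w_2$ are independent analytic functions. Choose $t$ with $c'(t)\neq0$, and let $\xi=w_1(t)$. In both cases the two vectors $(w_j(t),\xi\cdot w_j'(t))$ are independent, so $\dim V$ drops by at least two.

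After $k$ steps, \eqref{Gmap} is an immersion at $\theta_0$. Theorem~\ref{double} then applies to $\Theta\cap B$ for a small closed ball $B$ around $\theta_0$. Now let $\mu$ be supported within $\epsilon$ of $\theta_0$, and let $\L_k(\mu,\hat\mu)=0$. The one-time laws agree, so every $\theta\in\operatorname{supp}\hat\mu$ satisfies $\sup_t\|Y(t;\theta)-Y(t;\theta_0)\|\le C\epsilon$. By compactness and the identifiability of $\theta_0$, both supports lie in $B$ when $\epsilon$ is small.
\end{proof}

The number $\lceil\ell/2\rceil$ is optimal for a whole class of nonlinear models. The reason is a differential identity analogous to John's equation for line integrals \cite{john}.

\begin{theorem}\label{count}
Let $d=1$, and let $Y$ be a polynomial of degree at most $q$ in $t$ whose coefficients are smooth on an open set $U\subset\R^\ell$. If $k<\ell/2$, every nonempty open subset of $U$ supports a nonzero $g\in C_c^\infty$ such that $(Y_{\bm t})_\#(g\,\d\theta)=0$ for all $\bm t$. Thus $\L_k$ determines no law whose density is positive and continuous on some open subset of $U$.
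\end{theorem}

\begin{proof}
Put $z=(\bm t,\xi)\in\R^{2k}$ and $\phi(z,\theta)=\sum_i\xi_iY(t_i;\theta)$. Then $\partial_\theta^\beta e^\phi=P_\beta e^\phi$, where $P_\beta$ is a polynomial in $z$ of degree at most $(q+1)|\beta|$, with coefficients smooth in $\theta$. Since $\ell>2k$, we have
\[
\binom{N+\ell}{\ell}>\binom{(q+1)N+2k}{2k}
\]
for large $N$. The $P_\beta$ with $|\beta|\le N$ are then linearly dependent at every $\theta$. Pass to an open subset on which their coefficient matrix has constant rank. Locally, its kernel has a smooth nonvanishing section $(b_\beta(\theta))$. The nonzero operator $L=\sum b_\beta\partial_\theta^\beta$ annihilates $e^{\phi(z,\cdot)}$ for every $z$.

Choose a test function $\chi$ supported there with $g=L^*\chi\ne0$. Then $\int e^{\phi}g\,\d\theta=0$ for all $z$, so all the pushforwards vanish. Adding a small multiple of $g$ to the density proves the last assertion.
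\end{proof}

For transcendental trajectories, $\L_k$ can be sufficient even when $k<\ell/2$. One might hope to recognize these models by a symbolic test, as is done for structural identifiability. The next theorem rules this out.

\begin{theorem}\label{undecidable}
Fix $k\ge1$. No algorithm decides whether $\L_k$ is sufficient for a given ODE \eqref{ode} in which $f$ is a polynomial with rational coefficients. This remains true under all of the following restrictions:
\begin{enumerate}
\item $Y=X\in\R^{30}$, $T=1$, $\Theta=[0,1]^{2k+10}$, and $x_0$ is fixed;
\item all solutions exist on $[0,1]$;
\item every $\theta$ is identifiable, and the functions $\partial_{\theta_j}X(\cdot;\theta)$ are linearly independent.
\end{enumerate}
\end{theorem}

The proof, in \ref{appE}, reduces Hilbert's tenth problem to the algebraic obstruction of \cite{zeng}. Encoding integers by polynomial solutions of differential equations is a classical idea; see \cite{denef}. In our reduction, the loss is either sufficient or fails on arbitrarily small neighborhoods of some parameter. Hence the conclusion of Corollary~\ref{local}, which holds at every parameter of such a model when $\ell\le2k$, is already undecidable when $\ell=2k+10$.

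\section{Examples}\label{sec4}

We give one example of failure, one of success, and one that shows the effect of intrinsic noise.

\begin{example}
Let $X(t;\theta)=\sum_{j=1}^4\theta_j\,t\prod_{i\ne j}(t+i)$, where $i$ ranges over $\{1,2,3,4\}$. For $k=1$, Eq.~\eqref{ghost} gives
\[
\mu=\tfrac18(U_{12}+U_{34})+\tfrac38(U_{14}+U_{23}),\qquad \hat\mu=\tfrac12(U_{13}+U_{24}).
\]
These laws live on different edges of a tetrahedron, so one complete trajectory distinguishes them almost surely. Their time-decoupled loss is zero. By Theorem~\ref{upper}, $\L_2$ determines each of them among all laws on $\R^4$.
\end{example}

\begin{example}
Consider the pharmacokinetic model $Y(t;\theta)=\sum_{j=1}^pA_je^{-\lambda_jt}$, with $\ell=2p$ random parameters in a compact subset of $\{A_j>0,\ \lambda_1<\dots<\lambda_p\}$. A nonzero difference of two trajectories has at most $2p-1$ real zeros, counted with multiplicity. The same holds for a nonzero tangent vector $\sum_j(b_j+c_jt)e^{-\lambda_jt}$. Both facts follow from Rolle's theorem.

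Theorem~\ref{double} therefore applies with any $p$ distinct times and $\xi_i=1$. So $p$ samples per patient, at times that vary between patients, determine the joint distribution of all $2p$ parameters. No smallness of the support is needed. Adding independent measurement noise of known law does not change this conclusion. Its characteristic function is nonzero near the origin, while that of $Y_{\bm t}$ is entire.
\end{example}

\begin{example}\label{jump}
Let $X$ jump at the times of a unit-rate Poisson process, each time to a fresh draw from the density $1+\theta(2x-1)$ on $[0,1]$, where $|\theta|\le1/2$. This is a jump process of the form considered in \cite{xia}. Its jump function is $q_\theta(\xi)-x$, where $q_\theta$ is the quantile function and the mark $\xi$ is uniform.

The law of the whole path determines $\mu$. Indeed, given exactly $N$ jumps to values $x_1,\dots,x_N$, the mean of $\prod_i(2x_i-1)$ is $3^{-N}\int\theta^N\d\mu$. However, $k$ observations involve at most $k$ draws, so their conditional law is a polynomial of degree at most $k$ in $\theta$. As with binomial mixtures \cite{teicher}, $\L_k$ sees only the first $k$ moments of $\mu$. Thus no finite $k$ is sufficient for general jump-diffusions, even when $\ell=1$.
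\end{example}

\section{Summary and conclusions}\label{sec5}

We determined how many time points a squared $W_2$ loss must couple in order to recover the distribution of parameters in an ODE. The sharp number is $\ell+1$ globally and $\lceil\ell/2\rceil$ locally. Identifiability of individual parameters does not make the time-decoupled loss sufficient, and no algorithm can identify exactly the polynomial models for which it is.

Several questions remain. Our sharp global examples use either a singular parameter set or a null set of nonidentifiable parameters. For analytic models that are identifiable at every point of a closed cube, we only locate the global threshold between $\lceil\ell/2\rceil$ and $\ell+1$. The indistinguishable laws in Theorem~\ref{undecidable} are singular, so the decision problem restricted to densities is not settled. Example~\ref{jump} leaves open the case of diffusions without jumps. Finally, our results concern global and approximate minimizers. They do not show that gradient descent finds them, and stable spurious critical points are known for the related sliced-Wasserstein loss \cite{spurious}.

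\appendix

\section{Proof of Theorem~\ref{upper}}\label{appA}

By inner regularity, we may assume that $E\subset\Theta$ is $\sigma$-compact. For $\hat\theta\in\Theta$, define
\[
Z(\hat\theta)=\{\bm t:\ Y_{\bm t}(\theta)=Y_{\bm t}(\hat\theta)\text{ for some }\theta\in E\text{ with }Y(\cdot;\theta)\ne Y(\cdot;\hat\theta)\}.
\]
We first show that $Z(\hat\theta)$ has Lebesgue measure zero.

Put $w(t;\theta)=Y(t;\theta)-Y(t;\hat\theta)$. If $\theta$ witnesses $\bm t\in Z(\hat\theta)$, then some component $w_c(\cdot;\theta)$ is a nonzero analytic function that vanishes at every $t_i$. Hence there are $m_i\ge0$ such that $g_i=\partial_t^{m_i}w_c$ satisfies
\begin{equation}\label{simple}
g_i(t_i;\theta)=0,\qquad\partial_tg_i(t_i;\theta)\ne0,\qquad i=1,\dots,k.
\end{equation}
Fix $c,m_1,\dots,m_k$, and let $\Gamma\subset[0,T]^k\times E$ be the set defined by \eqref{simple}. Near any point of $\Gamma$, we have $|\partial_tg_i|\ge b>0$. Two points $(\bm t,\theta)$ and $(\bm t',\theta')$ of $\Gamma$ in a small product neighborhood therefore satisfy
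\[
b|t_i-t_i'|\le|g_i(t_i';\theta)|=|g_i(t_i';\theta)-g_i(t_i';\theta')|\le C\|\theta-\theta'\|.
\]
Countably many such neighborhoods cover $\Gamma$. Thus $Z(\hat\theta)$ lies in a countable union of Lipschitz images of subsets of $E$. Since $\mathcal H^k(E)=0$, it is null.

The set $\{(\bm t,\hat\theta):\bm t\in Z(\hat\theta)\}$ is the projection of a $\sigma$-compact set, so it is Borel. By Fubini's theorem, we can choose $\bm t$ such that $\bm t\notin Z(\hat\theta)$ for $\hat\mu$-almost every $\hat\theta$.

If $\L_k(\mu,\hat\mu)=0$, disintegration over the common law of $Y_{\bm t}$ gives a coupling $(\theta,\hat\theta)$ of $\mu$ and $\hat\mu$ with $Y_{\bm t}(\theta)=Y_{\bm t}(\hat\theta)$ almost surely. Since $\theta\in E$ and $\bm t\notin Z(\hat\theta)$, the two trajectories coincide almost surely. If $\theta$ is almost surely identifiable, then $\theta=\hat\theta$. This proves Theorem~\ref{upper}.

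\section{Proof of Theorem~\ref{holder}}\label{appB}

Put $w(t)=Y(t;\theta')-Y(t;\theta)$. We use two standard facts.
\begin{enumerate}
\item A decreasing sequence of complex analytic sets is stationary on each compact set \cite{narasimhan}.
\item If $F,G$ are continuous subanalytic functions on a compact subanalytic set and $F^{-1}(0)\subset G^{-1}(0)$, then $|F|\ge b|G|^N$ for some $b,N>0$. This is the \char32\relax Lojasiewicz inequality \cite[Theorem 6.4]{bierstone}.
\end{enumerate}
Apply the first fact to the common zero sets of $w,w',\dots,w^{(R)}$ in a complex neighborhood of $[0,T]\times\Theta^2$. Identifiability and the second fact then give $R,N,b$ such that
\begin{equation}\label{loj}
\max_{c\le d,\ m\le R}|w_c^{(m)}(t)|\ge b\|\theta-\theta'\|^N\qquad\text{on }[0,T]\times\Theta^2 .
\end{equation}

Let $\epsilon>0$ be small. Put $J=kd(R+1)+1$ and $\epsilon_j=\epsilon^{(4k)^{-j}}$ for $0\le j\le J$. Define $\eta$ by $b\eta^N=2\epsilon_J$. For fixed $\theta$, let $B(\theta)$ be the set of $\bm t$ such that $\|Y_{\bm t}(\theta)-Y_{\bm t}(\theta')\|\le\epsilon$ for some $\theta'\in\Theta$ with $\|\theta-\theta'\|\ge\eta$. We claim that its Lebesgue measure satisfies
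\begin{equation}\label{bad}
|B(\theta)|\le C\epsilon_J\qquad\text{uniformly in }\theta .
\end{equation}

Take such $\bm t$ and $\theta'$. One of the $J$ intervals $(\epsilon_j,\epsilon_{j+1}]$ contains none of the $J-1$ numbers $|w_c^{(m)}(t_i)|$. By \eqref{loj}, for each $i$ there are then $c$ and $m<R$ with
\[
|w_c^{(m)}(t_i)|\le\epsilon_j,\qquad|w_c^{(m+1)}(t_i)|>\epsilon_{j+1}.
\]
Replace $\theta'$ by a nearest point of an $\epsilon_j$-net of $\Theta$ of size at most $C\epsilon_j^{-\ell}$. The resulting function $g=w_c^{(m)}$ satisfies $|g(t_i)|\le C\epsilon_j$ and $|g'(t_i)|\ge\epsilon_{j+1}/2$.

Since $|g''|\le C$, we can divide $[0,T]$ into $C/\epsilon_{j+1}$ intervals on which $g'$ varies by at most $\epsilon_{j+1}/4$. On each interval, the admissible $t_i$ have measure at most $C\epsilon_j/\epsilon_{j+1}$. Summing over the net and over the finitely many choices of indices gives
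\[
|B(\theta)|\le C\sum_{j<J}\epsilon_j^{-\ell}\Big(\frac{\epsilon_j}{\epsilon_{j+1}^2}\Big)^k=C\sum_{j<J}\epsilon_j^{k-\ell-1/2}\le C\epsilon_J .
\]
This proves \eqref{bad}.

For each $\bm t$, lift an optimal coupling of the two pushforwards to a coupling of $\mu$ and $\hat\mu$. Markov's inequality gives
\[
W_2^2(\mu,\hat\mu)\le\eta^2+C\mu\{\theta:\bm t\in B(\theta)\}+C\epsilon^{-2}W_2^2\big((Y_{\bm t})_\#\mu,(Y_{\bm t})_\#\hat\mu\big).
\]
Integrating in $\bm t$, we obtain $W_2^2(\mu,\hat\mu)\le C(\eta^2+\epsilon_J+\epsilon^{-2}\L_k)$. If $\L_k$ is small and positive, take $\epsilon=\L_k^{1/4}$. If it is zero, let $\epsilon\to0$. The remaining case follows from the boundedness of $\Theta$. This proves Theorem~\ref{holder}.

\section{Proof of Theorem~\ref{lower}}\label{appC}

Use Eq.~\eqref{ghost} with $k=\ell$ and $n=2\ell+2$. The polynomials
\[
p_j(t)=\frac{t\prod_{i=1}^n(t+i)}{t+j},\qquad1\le j\le n,
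\]
are linearly independent, have degree $n$, and vanish at zero. In each case we specify $X$ with $X(0)=0$ and take $f=\partial_tX$.

(i) Let $\Theta$ be the union of the simplices in \eqref{ghost}, and put $X=\sum_j\theta_jp_j$. Every parameter is identifiable. The common numerator of the $p_j$ does not depend on $\theta$, so Lemma~\ref{identity} gives $(Y_{\bm t})_\#\sigma=0$ for every $\bm t$. The positive and negative parts of $\sigma$ have equal mass. Normalizing them gives $\mu$ and $\hat\mu$.

(ii) Let $S_\Delta$ be the polynomial map from $[0,1]^\ell$ onto the simplex indexed by $\Delta$ whose barycentric coordinates are
\[
\Big(v_1,\ (1-v_1)v_2,\ \dots,\ v_\ell\prod_{i<\ell}(1-v_i),\ \prod_{i\le\ell}(1-v_i)\Big).
\]
It is a diffeomorphism between the interiors and maps boundary to boundary. It sends the density $\ell!\prod_i(1-v_i)^{\ell-i}$ to $U_\Delta$.

Choose a smooth $h:\R\to[0,1]$ with $h=0$ on $(-\infty,0]$, $h=1$ on $[1,\infty)$, and $h'>0$ on $(0,1)$. Choose disjoint closed cubes $C_\Delta\subset(0,1)^\ell$, with affine coordinates $v\in[0,1]^\ell$ on each. Using cutoff functions, choose a smooth map $w:\R^\ell\to\R^n$ that equals $S_\Delta(h(v_1),\dots,h(v_\ell))$ on $C_\Delta$. Let $\pi$ be a smooth function whose zero set is $\bigcup C_\Delta$. Define
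\begin{equation}\label{cube}
X(t;\theta)=\sum_{j=1}^nw_j(\theta)p_j(t)+\pi(\theta)\,t^{n+1}\Big(1+\sum_{i\ge1}\theta_it^i\Big).
\end{equation}

The trajectory determines $w(\theta)$, $\pi(\theta)$ and $\pi(\theta)\theta$. Thus every $\theta$ outside the cubes is identifiable. If $\theta$ is interior to $C_\Delta$, any parameter with the same trajectory lies in one of the cubes and has the same image under $w$. That image is interior to the simplex indexed by $\Delta$, so the parameter is $\theta$. Only points on the boundaries of the cubes can fail to be identifiable.

Let $g_\Delta$ be the probability density on $C_\Delta$ proportional to $\prod_ih'(v_i)(1-h(v_i))^{\ell-i}$, extended by zero. It is smooth, and $w$ sends it to $U_\Delta$. The function $g=\sum c_\Delta g_\Delta$ is nonzero and has integral zero. Since $\pi=0$ on its support, $(Y_{\bm t})_\#(g\,\d\theta)=0$ for all $\bm t$. The densities $1$ and $1+\epsilon g$ have the required properties for small $\epsilon>0$.

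(iii) Write $\theta=(s,v)\in[0,1]\times[0,1]^\ell$. Choose distinct $s_\Delta\in(0,1)$, with Lagrange interpolation polynomials $L_\Delta$. Use Eq.~\eqref{cube} with
\[
w(s,v)=\sum_\Delta L_\Delta(s)S_\Delta(v),\qquad\pi(s,v)=\prod_\Delta(s-s_\Delta).
\]
As in (ii), every parameter outside $\bigcup_\Delta\{s_\Delta\}\times\partial[0,1]^\ell$ is identifiable. Lifting the two laws in (i) to the slices $\{s_\Delta\}\times(0,1)^\ell$ completes the proof.

\section{Proof of Theorem~\ref{double}}\label{appD}

Write $z=(t_i,\xi_i)_{i\le k}\in\R^m$, where $m=k(d+1)$, and put
\[
\phi(z,\theta)=\sum_{i=1}^k\xi_i\cdot Y(t_i;\theta).
\]
Up to the order of its coordinates, the map \eqref{Gmap} is $\nabla_z\phi(z,\cdot)$. Being an injective immersion on a compact set is stable under small $C^1$ perturbations. The hypothesis therefore holds for all $z$ in an open set $O$.

Suppose that $\L_k(\mu,\hat\mu)=0$ and $\mu\neq\hat\mu$. Let $\sigma$ be $\mu-\hat\mu$, normalized to have total variation one, and let $K$ be its support. Then
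\begin{equation}\label{laplace}
\int e^{\tau\phi(z,\theta)}\,\d\sigma(\theta)=0\qquad\text{for }z\in O,\ \tau>0 .
\end{equation}

\emph{Step 1: an exposed point.} The function $H(z)=\max_K\phi(z,\cdot)$ is locally Lipschitz, so it is differentiable at some $z_0\in O$. Every maximizer at $z_0$ satisfies $\nabla_z\phi(z_0,\theta)=\nabla H(z_0)$. Hence the maximizer $\theta_0$ is unique. Translate so that $z_0=0$ and $\theta_0=0$, and subtract $\phi(z,0)$ from $\phi$. We now have
\[
\phi(z,0)=0,\qquad\phi(0,\theta)<0\quad\text{for }\theta\in K\setminus\{0\}.
\]
By analytic continuation, \eqref{laplace} holds in a complex neighborhood of $z=0$ that does not depend on $\tau$.

\emph{Step 2: division by $\nabla_z\phi$.} Let $|\cdot|$ denote the maximum norm on complex vectors. We can write $\nabla_z\phi=B(z,\theta)\theta$, where $B$ is holomorphic and $B(0,0)$ has rank $\ell$. Thus, near a closed polydisc $|z|,|\theta|\le\rho$, there is a holomorphic matrix $A$ with $\theta=A(z,\theta)\nabla_z\phi$. On this polydisc, we also have
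\begin{equation}\label{mixed}
|\phi(z,\theta)-\phi(0,\theta)|\le C_1|z||\theta| .
\end{equation}

Let $D\subset\{|z|\le\rho\}$ be a closed polydisc, and put $P=\{|\theta|\le\rho\}$. Suppose that $g$ is holomorphic near $D\times P$ and $|g|\le1$ on $D\times P$. Setting the coordinates of $\theta$ to zero one at a time gives $g=g(z,0)+\sum_i\theta_ih_i$. The maximum principle gives $|h_i|\le2/\rho$. Consequently,
\begin{equation}\label{division}
g=g(z,0)+\sum_{j=1}^mg_j\,\partial_{z_j}\phi,\qquad|g_j|\le C_0\quad\text{on }D\times P,
\end{equation}
where the $g_j$ are holomorphic and $C_0$ is independent of $g$ and $D$.

\emph{Step 3: a recursion.} Put $\kappa=1/(2emC_0)$, and choose $0<\epsilon\le\rho$ with $C_1\epsilon\le\kappa/2$. By Step 1, there are $0<r\le\rho$ and $c_0>0$ such that \eqref{laplace} holds for $|z|\le r$ and
\[
\operatorname{Re}\phi(z,\theta)\le-c_0\qquad\text{for }|z|\le r,\ \theta\in K,\ |\theta|\ge\epsilon .
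\]
Define
\[
I_\tau[g](z)=\int_{|\theta|<\epsilon}g(z,\theta)e^{\tau\phi(z,\theta)}\,\d\sigma(\theta).
\]
Then $|I_\tau[1]|\le e^{-c_0\tau}$ for $|z|\le r$. Moreover, \eqref{division} gives
\begin{equation}\label{recursion}
I_\tau[g]=g(z,0)I_\tau[1]+\frac1\tau\sum_{j=1}^m\Big(\partial_{z_j}I_\tau[g_j]-I_\tau[\partial_{z_j}g_j]\Big).
\end{equation}

For large $\tau$, let $N=\lfloor\kappa r\tau\rfloor$ and $h=r/N$. For $0\le i\le N$, let $M_i$ be the supremum of $|I_\tau[g](z)|$ over all $|z|\le(N-i)h$ and all $g$ that are holomorphic near, and bounded by one on,
\[
\{z':|z'-z|\le ih\}\times P .
\]
By \eqref{mixed}, $M_0\le e^{\kappa r\tau/2}$. For a pair $(z,g)$ admissible for $M_{i+1}$, Cauchy's estimate on discs of radius $h$ bounds each of the two terms inside the sum in \eqref{recursion} by $C_0M_i/h$. Hence
\[
M_{i+1}\le e^{-c_0\tau}+\frac{2mC_0}{\tau h}M_i\le e^{-c_0\tau}+\frac{M_i}{e}.
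\]
It follows that $M_N\le2e^{-c_0\tau}+e^{1-\kappa r\tau/2}$. Thus every polynomial $g(\theta)$ satisfies
\begin{equation}\label{decay}
|I_\tau[g](0)|\le C_ge^{-c\tau},\qquad c=\min(c_0,\kappa r/2),
\end{equation}
for all large $\tau$. The constant $c$ does not depend on $g$.

\emph{Step 4: conclusion.} Choose $b\in(0,c)$ with $|\sigma|\{\phi(0,\cdot)=-b\}=0$. Expanding the outer exponential gives
\[
\int_{|\theta|<\epsilon}g\,\Big[1-\exp\big(-e^{\tau(\phi(0,\theta)+b)}\big)\Big]\d\sigma=\sum_{j\ge1}\frac{(-1)^{j-1}}{j!}e^{j\tau b}I_{j\tau}[g](0).
\]
By \eqref{decay}, the right side tends to zero as $\tau\to\infty$. By dominated convergence, $\int_Vg\,\d\sigma=0$, where $V=\{|\theta|<\epsilon,\ \phi(0,\theta)>-b\}$. This holds for every polynomial $g$, so $\sigma$ vanishes on $V$. But $V$ is a neighborhood of $0\in K$. This contradiction proves Theorem~\ref{double}.

\section{Proof of Theorem~\ref{undecidable}}\label{appE}

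We use Matiyasevich's nine unknowns theorem \cite{jones}: no algorithm decides whether a polynomial $D\in\mathbb Z[n_1,\dots,n_9]$ has a zero in positive integers. Given $D\neq0$, define the polynomial
\[
\tilde D(\lambda)=(\lambda_1\cdots\lambda_9)^{\deg D}D(1/\lambda_1,\dots,1/\lambda_9).
\]

\emph{Step 1: the model.} The parameters are $\lambda\in[0,1]^9$ and $u=(u_0,\dots,u_{2k})\in[0,1]^{2k+1}$. The thirty states satisfy, for $1\le j\le9$,
\begin{equation}
\begin{aligned}
&\dot s_j=\lambda_j,\qquad\dot r_j=-\lambda_j(2t+1/j)r_j^2,\qquad\dot y_j=(2t+1/j)r_jy_j,\\
&\dot y_0=\tilde D(\lambda)^2y_0,\qquad\dot G=\sum_{i=0}^9y_i,\\
&\dot Z=u_0\Big(2kt^{2k-1}G+t^{2k}\sum_{i=0}^9y_i\Big)+\sum_{i=1}^{2k}iu_it^{i-1}.
\end{aligned}
\end{equation}
Initially, $r_j=y_j=y_0=1$ and $s_j=G=Z=0$. Put $q_j(t)=1+\lambda_jt(t+1/j)$, which is positive on $\R$. The solution exists for all real $t$, and
\[
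s_j=\lambda_jt,\qquad r_j=1/q_j,\qquad y_j=q_j^{1/\lambda_j},\qquad y_0=e^{\tilde D(\lambda)^2t},
\]
with $y_j=e^{t^2+t/j}$ when $\lambda_j=0$. Only $Z$ depends on $u$, and
\[
Z=u\cdot c(t;\lambda),\qquad c(t;\lambda)=\big(t^{2k}G(t;\lambda),\,t,\dots,t^{2k}\big).
\]
The components of $c$ vanish to different orders at $t=0$, so they are linearly independent. Hence $s$ determines $\lambda$, and $Z$ then determines $u$. The same argument applies to the derivatives in $\theta$. All the restrictions in the theorem hold.

\emph{Step 2: when $G$ is algebraic.} If $\lambda_j=1/n_j$ for a positive integer zero $(n_j)$ of $D$, then $G$ is a polynomial in $t$. We claim that for every other $\lambda$, no nonzero polynomial $F$ satisfies $F(t,G(t))=0$ on $[0,1]$.

Suppose that such an $F$ exists. The relation extends to $\R$, so $G$ grows at most polynomially as $t\to\infty$. All the $y_i$ are positive. It follows that $\tilde D(\lambda)=0$ and that every $\lambda_j$ is positive.

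Suppose next that $1/\lambda_j$ is not an integer, so that $\omega=e^{2\pi\mathrm i/\lambda_j}\ne1$. The two roots $\zeta,\bar\zeta$ of $q_j$ lie on the line $\operatorname{Re}t=-1/(2j)$. A thin strip around this line contains no root of any other $q_i$, so the other $y_i$ extend holomorphically to it. Starting from the real axis, continue along a figure-eight loop in the strip that goes positively around $\zeta$ and then negatively around $\bar\zeta$. Every $y_i$ returns to its original branch, while $G$ increases by
\[
\gamma=(1-\omega)\int_{\bar\zeta}^{\zeta}q_j(t)^{1/\lambda_j}\,\d t .
\]
The polynomial $q_j$ is positive on the open segment between its roots, so $\gamma\ne0$. Repeating the loop gives $F(t,G(t)+N\gamma)=0$ for all integers $N\ge0$ and all $t$ near the starting point. Thus $F=0$, a contradiction. Every $1/\lambda_j$ is therefore a positive integer, and $\tilde D(\lambda)=0$. This proves the claim.

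\emph{Step 3: $D$ has a zero.} Fix the corresponding $\lambda$. Then $Z$ is a scalar model that is polynomial in $t$ and has $2k+1$ parameters. Theorem~\ref{count} gives two different laws of $u$, supported in any prescribed ball inside the cube, with the same $k$-time laws of $Z$. All other states are deterministic for this $\lambda$. Hence $\L_k$ is not sufficient.

\emph{Step 4: $D$ has no zero.} Let $\L_k(\mu,\hat\mu)=0$. Since $s=\lambda t$ is observed, the two laws have the same $\lambda$-marginal. Let $\sigma_\lambda$ be the difference of the conditional laws of $u$. For almost every $\lambda$, its pushforward under $u\mapsto(u\cdot c(t_i;\lambda))_{i\le k}$ vanishes for all rational $\bm t\in(0,1]^k$, and hence for all $\bm t$.

Fix such a $\lambda$ and an integer $N\ge0$. The polynomial $Q(v)=\int(v\cdot u)^N\d\sigma_\lambda(u)$ vanishes at every vector $\sum_i\xi_ic(t_i;\lambda)$. Consider the polynomial map
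\[
\Psi(\xi,\bm t,w)=\sum_{i=1}^k\xi_i\big(t_i^{2k}w_i,\,t_i,\dots,t_i^{2k}\big).
\]
The polynomial $Q\circ\Psi$ vanishes whenever $w_i=G(t_i)$ for all $i$. Applying Step 2 to one pair $(t_i,w_i)$ at a time shows that $Q\circ\Psi$ vanishes identically.

Take distinct nonzero $t_i$ and nonzero $\xi_i$. The last $2k$ coordinates of $\Psi$ have an invertible Jacobian in $(\xi,\bm t)$, because a nonzero polynomial of degree at most $2k$ cannot have a zero at the origin and $k$ further double zeros. The variable $w_1$ moves the first coordinate alone. Thus the image of $\Psi$ has an interior point, and $Q=0$. All moments of the compactly supported measure $\sigma_\lambda$ vanish, so $\mu=\hat\mu$.

The model is computed from $D$, and $\L_k$ is sufficient exactly when $D$ has no zero in positive integers. This proves Theorem~\ref{undecidable}.

\end{document}
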